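\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathcal R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\operatorname{E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pb}{\overline\Phi}

\title{Guaranteed Power of Graphical and Gatekeeping Procedures\\
under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonferroni-based graphical and gatekeeping procedures are valid under
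arbitrary dependence, yet they are usually designed under an assumed joint
distribution. We study guaranteed power, the smallest probability of
rejecting a hypothesis over all joint distributions with given marginals.
For sequentially rejective weighted Bonferroni procedures, we characterize
guaranteed power by a scheduling problem, up to a sharp factor of two in the
significance level. Consequently, whatever cycles and retesting such a
procedure uses, a one-pass procedure at twice the level matches all its
guaranteed powers. For one-sided tests with normal marginals and a common
power target $1-d$, we solve the design problem in this class exactly:
weighted Bonferroni testing minimizes the sample size when $d\geq\alpha$,
and fixed-sequence testing does so when $d\leq\alpha$. We then determine, up
to constant factors in the level and the type~II errors, which guaranteed
powers of at least one half are attainable by any nonrandomized procedure
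that strongly controls the familywise error rate under arbitrary dependence.
The bound is met by a one-pass procedure whose gates use nominal significance
in place of rejections. For normal marginals, its sample size is
asymptotically optimal as $\alpha\to0$, uniformly in the number of
hypotheses. With equal effects, a common target and a growing number of
hypotheses, it needs asymptotically half the sample size of the best
sequentially rejective Bonferroni procedure.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trial with several objectives needs a testing strategy and a sample size,
and both must be chosen before the data exist. Planners usually have working
values for the effect on each endpoint. They often know much less about the
dependence among endpoints. For type~I errors, the standard response is to
control the familywise error rate (FWER) under every dependence structure.
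It is natural to ask what power can be promised on the same terms, and which
procedure can promise the most.

The available strategies include parallel gatekeeping \citep{dmitrienko2003},
gatekeeping with backward steps \citep{guilbaud2007}, and graphs that recycle
the levels of rejected hypotheses \citep{bretz2009,burman2009}. At the family
level, \citet{qiu2026} make a single forward pass, whereas \citet{qiu2016}
add feedback and iterative retesting. The latter authors report simulated
gains in average power of at most about $0.03$ from retesting. They leave
open how allocations and transition coefficients should be chosen for given
study objectives.

Work on optimal design generally starts from a model for the joint
distribution. \citet{westfall2001} optimize weights, and \citet{spiers2026}
optimize graphs for a gain function. Optimal procedures under a specified
dependence model are studied by \citet{rosset2022} and \citet{dubey2026};
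the maximin criterion of the former is taken over effect sizes.
\citet{karabatsos2026} studies the predictive power of procedures that are
valid under arbitrary dependence. We are not aware of an optimality theory in
which power, like the FWER, is evaluated at the least favorable dependence.

This paper develops such a theory. The basic result concerns
\emph{recycling procedures}, the monotone weighted Bonferroni class of
\citet{hommel2007}. Regard a hypothesis tested at threshold $t$ as a job that
occupies $t$ units of the level $\alpha$ for a time equal to its type~II
error at $t$. Every recycling procedure induces a schedule of these jobs.
Under one explicit joint distribution, every hypothesis has type~II error at
least its completion time. Conversely, the completion times of any schedule
can be guaranteed in one forward pass at level $2\alpha$.

Two conclusions follow. First, retesting is worth at most a factor of two in
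the level for guaranteed power, for any number $n$ of hypotheses. By contrast,
a forward pass that reproduces the rejections on every data set can need a
factor of order $\sqrt n$. Second, for one-sided tests with normal marginals
and means $\mu_j$, some recycling procedure guarantees power $1-d$ for each
hypothesis if and only if
\[
\sum_{j=1}^n\Pb\bigl(\mu_j-z_{\max(\alpha,d)}\bigr)\leq\min(\alpha,d).
\]
Here $\Pb$ is the standard normal survival function and $\Pb(z_t)=t$.

We also remove the restriction to recycling. For power targets of at least
one half, we give a condition that is necessary for any nonrandomized
procedure valid under arbitrary dependence and sufficient up to constant
factors. A single forward pass again suffices, provided that the gates respond
to small $p$-values even when these do not lead to rejection.

Section~\ref{sec:prelim} sets out the examples and notation, and
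Section~\ref{sec:main} treats recycling procedures.
Section~\ref{sec:examples} returns to the examples.
Section~\ref{sec:extension} treats general procedures, and
Section~\ref{sec:conclusion} discusses what remains open. The Appendix
contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Motivating examples}

Both structures below are taken from \citet{qiu2016}. We call their procedure
Retest.

\begin{example}[Two-family problem]\label{ex:two}
Two primary and two secondary hypotheses are tested at $\alpha=0.05$. The
families start with levels $0.04$ and $0.01$, and each passes level to the
other. We would like to know how much secondary power can be promised, and
whether the backward edge is needed to promise it.
\end{example}

\begin{example}[Three-family problem]\label{ex:three}
Two doses are compared with placebo in three populations at $\alpha=0.025$.
The families start with $\alpha/2$, $\alpha/3$ and $\alpha/6$, and all
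transition coefficients between families are $1/2$. We would like to know
which graph secures $80\%$ power for each comparison with the fewest patients.
\end{example}

\subsection{Notation and definitions}\label{sec:notation}

Let $H_1,\ldots,H_n$ have $p$-values $p\in(0,1]^n$, write
$[n]=\{1,\ldots,n\}$, and fix $0<\alpha<1$. A \emph{procedure} is a measurable,
nonrandomized map from $p$ to a rejection set $\R(p)\subseteq[n]$. It
\emph{controls the FWER at level $\alpha$} if
$\Pr(\R\cap T\neq\varnothing)\leq\alpha$ for every $T\subseteq[n]$ and every
joint distribution such that $\Pr(p_j\leq u)\leq u$ for all $j\in T$ and
$u\in[0,1]$. Control is thus always strong and under arbitrary dependence.

The planning assumptions specify only the marginal type~II error curves
\[
\beta_j(t)=\Pr(p_j>t),\qquad 0\leq t\leq1.
\]
Thus $\beta_j(0)=1$. We assume throughout that $\beta_j(t)>0$ for $t<1$.
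Let $\Q$ be the set of all joint distributions with these marginals, and put
\[
\delta_j(\R)=\sup_{Q\in\Q}Q\{j\notin\R(p)\}.
\]
The \emph{guaranteed power} for $H_j$ is $1-\delta_j(\R)$.

By \emph{normal marginals} we mean $p_j=\Pb(Z_j)$ with $Z_j\sim N(\mu_j,1)$,
so that $\beta_j(t)=\Pb(\mu_j-z_t)$. Joint normality is not assumed. In
statements about sample size, $\mu_j=\theta_j\sqrt N$ with $\theta_j>0$, and
$N$ is treated as a real number.

A \emph{recycling procedure of level $\alpha$} is specified by thresholds
$a_j(I)\geq0$, $j\in I\subseteq[n]$, such that
\begin{equation}\label{eq:table}
\sum_{j\in I}a_j(I)\leq\alpha,\qquad
a_j(I)\leq a_j(J)\quad\text{for }j\in J\subseteq I.
\end{equation}
Starting from $I=[n]$, it rejects and removes any $j\in I$ with
$p_j\leq a_j(I)$, until no such $j$ remains. It has the following
\emph{blocking property}:
\begin{equation}\label{eq:block}
p_j>a_j(I)\ \text{ for all }j\in I
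\quad\Longrightarrow\quad \R(p)\cap I=\varnothing.
\end{equation}
Indeed, the first member $j$ of $I$ to be removed would have threshold at most
$a_j(I)$. It follows that the order of removal is immaterial and that the FWER
is at most $\alpha$ \citep{hommel2007,goeman2010}.

A recycling procedure is \emph{forward-only} if, for some fixed ordering of
the hypotheses, $a_j(I)$ depends only on the members of $I$ that precede $j$.
One pass in that order then gives the final rejection set.

\begin{remark}
The class includes Holm's procedure, fixed-sequence testing and all graphs of
\citet{bretz2009}. It also includes Retest. For families $F_i$ with sizes
$n_i$, allocations $\alpha_i$ and transition coefficients $g_{li}$, put
$r_i=1-|I\cap F_i|/n_i$ and
\[
\alpha_i^*=\alpha_i+\sum_{l<i}r_lg_{li}\alpha_l^*
+\sum_{l>i}r_lg_{li}\alpha_l.
\]
The thresholds are $a_j(I)=\alpha_i^*/n_i$ for $j\in I\cap F_i$. They are
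nondecreasing in each $r_l$, and the first inequality in \eqref{eq:table} is
proved in the appendix of \citet{qiu2016}.
\end{remark}

\section{Main Results}\label{sec:main}

We first relate recycling procedures to schedules. We then solve the
common-target problem for normal marginals and examine the constants.

\subsection{Procedures and schedules}

A \emph{schedule of level $\alpha$} assigns each $j$ a threshold
$t_j\in[0,\alpha]$, a start time $s_j\geq0$ and a completion time
$c_j=s_j+\beta_j(t_j)\leq1$, subject to
\begin{equation}\label{eq:capacity}
\sum_{j:\,s_j\leq u<c_j}t_j\leq\alpha\qquad\text{for every }u\geq0.
\end{equation}
Time is measured in units of probability. Integrating \eqref{eq:capacity}
over $[0,x]$ gives
\begin{equation}\label{eq:area}
\sum_{j:\,c_j\leq x}t_j\beta_j(t_j)\leq\alpha x.
\end{equation}
Jobs whose duration depends on the resource assigned to them are familiar in
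parallel scheduling \citep{turek1992}.

Algorithm~\ref{alg:schedule} turns a procedure into a schedule. It is a
label-setting recursion in the manner of \citet{dijkstra1959}, and it examines
only $n$ of the sets $I$. Algorithm~\ref{alg:gate} turns a schedule into a
procedure.

\begin{algorithm}[htbp]
\caption{The schedule of a recycling procedure}\label{alg:schedule}
\begin{flushleft}
\textbf{Initialization.} Set $I_1=[n]$ and $u_1=0$.

\medskip
\textbf{Step $r=1,\ldots,n$.} Choose $j\in I_r$ and $h\in\{1,\ldots,r\}$ to
minimize
\[
u_h+\beta_j\bigl(a_j(I_h)\bigr),
\]
and call the minimum $u_{r+1}$. Set $t_j=a_j(I_h)$, $s_j=u_h$, $c_j=u_{r+1}$
and $I_{r+1}=I_r\setminus\{j\}$.
\end{flushleft}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{One-pass gatekeeping from a schedule of level $\alpha$}\label{alg:gate}
\begin{flushleft}
\textbf{Initialization.} Order the hypotheses by nondecreasing start time.
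Let $P_j=\{k:c_k\leq s_j\}$.

\medskip
\textbf{Testing.} Visit each hypothesis once. The gate for $H_j$ is open if
the thresholds $t_k$ of the unrejected members of $P_j$ sum to at most
$\alpha$. Reject $H_j$ if its gate is open and $p_j\leq t_j$.
\end{flushleft}
\end{algorithm}

\begin{theorem}[Scheduling characterization]\label{thm:schedule}
Fix marginals as in Section~\ref{sec:notation}.
\begin{enumerate}
\item[(i)] For every recycling procedure $\R$ of level $\alpha$,
Algorithm~\ref{alg:schedule} returns a schedule of level $\alpha$. There are
$p$-values with joint distribution $Q^*\in\Q$, all functions of one uniform
variable $U$, such that almost surely
\[
\R(p)\subseteq\{j:c_j\leq U\}.
\]
In particular, $\delta_j(\R)\geq c_j$ for every $j$.
\item[(ii)] For every schedule of level $\alpha$, Algorithm~\ref{alg:gate} is
a forward-only recycling procedure $\R'$ of level $2\alpha$, and
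$\delta_j(\R')\leq c_j$ for every $j$.
\end{enumerate}
\end{theorem}

The distribution $Q^*$ rotates the quantiles of each $p$-value so that the
procedure is blocked at $I_r$ when $u_r<U<u_{r+1}$. Because one distribution
serves for all hypotheses, the comparison extends beyond individual power.

\begin{corollary}[Guaranteed value of retesting]\label{cor:retest}
For given marginals and any recycling procedure $\R$ of level $\alpha$, there
is a forward-only recycling procedure $\R'$ of level $2\alpha$ such that
\[
\inf_{Q\in\Q}\E_Q\,g(\R')\geq\inf_{Q\in\Q}\E_Q\,g(\R)
\]
simultaneously for all nondecreasing submodular functions $g$ of the
rejection set.
\end{corollary}

The corollary covers each individual power, every weighted average power, and
the probability of at least one rejection in any specified family. The
procedure $\R'$ compares each $p$-value with a single prespecified threshold,
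at most once.

\subsection{An exact solution for a common power target}

For normal marginals and a common target, the factor of two disappears.

\begin{theorem}[Optimal recycling]\label{thm:exact}
Assume normal marginals, and let $0<d<1$. A recycling procedure of level
$\alpha$ with $\delta_j\leq d$ for every $j$ exists if and only if
\begin{equation}\label{eq:exact}
\sum_{j=1}^n\Pb\bigl(\mu_j-z_{\max(\alpha,d)}\bigr)\leq\min(\alpha,d).
\end{equation}
When \eqref{eq:exact} holds and $d\geq\alpha$, the target is met by the
single-step Bonferroni test with thresholds $\Pb(\mu_j-z_d)$. When it holds and
$d\leq\alpha$, the target is met by the fixed-sequence test in any order.
\end{theorem}

Equality in \eqref{eq:exact} therefore gives the smallest sample size over all
allocations, graphs and retesting rules in the class. At one-sided level
$0.025$, weighted Bonferroni testing is optimal for every common guaranteed
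power up to $97.5\%$, however unequal the effects are.

\subsection{Sharpness and comparison with uniform domination}

The factor in Theorem~\ref{thm:schedule} is best possible, and some increase
in level is needed in Corollary~\ref{cor:retest}.

\begin{proposition}\label{prop:sharp}
Let $\alpha<1/2$.
\begin{enumerate}
\item[(i)] For each $\alpha'<2\alpha$, there are marginals and a schedule of
level $\alpha$ such that no recycling procedure of level $\alpha'$ has
$\delta_j\leq c_j$ for all $j$.
\item[(ii)] For $n=4$, there are marginals and a recycling procedure $\R$ of
level $\alpha$ such that no forward-only recycling procedure of level
$\alpha'<4\alpha/3$ has $\delta_j\leq\delta_j(\R)$ for all $j$.
\end{enumerate}
\end{proposition}

Say that $\R'$ \emph{dominates} $\R$ if $\R'(p)\supseteq\R(p)$ for every $p$.
The next result shows that Corollary~\ref{cor:retest} could not have been
obtained by domination.

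\begin{proposition}\label{prop:domination}
Every recycling procedure of level $\alpha$ is dominated by a forward-only
recycling procedure of level $2.5\alpha\sqrt n$. For every $n$, there is a
recycling procedure of level $\alpha$ such that any dominating forward-only
recycling procedure has level at least $\min(1,\alpha\sqrt n/2)$.
\end{proposition}

\paragraph{Relationship to ordered testing with tolerated failures.}
\citet{kropf2005} test in a fixed order at a common threshold until a specified
number of failures has occurred. Algorithm~\ref{alg:gate} uses a weighted gate
of this kind. The schedule supplies the order, the thresholds and the sets
$P_j$ that make it competitive with an arbitrary cyclic procedure.

\section{Clinical trial examples}\label{sec:examples}

We use one-sided tests with normal marginals and hypothetical means. Displayed
values are rounded.

\subsection{Two-family problem}

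In Example~\ref{ex:two}, take primary means $3.7$ and secondary means $3.0$.
The primary jobs start at time zero with threshold $0.02$ and finish at
$0.050$. A secondary job started at zero with threshold $0.005$ would finish at
$0.336$. Started at $0.050$ with threshold $0.025$, it finishes at
$0.050+0.149=0.199$. The guaranteed powers of Retest are therefore at most
$0.950$ and $0.801$.

The schedule suggests two separate fixed sequences at level $0.025$, each with
one primary hypothesis followed by one secondary hypothesis. By the union
bound, these guarantee powers $0.959$ and $0.810$. In this example the backward
edge can be dropped without increasing the level.

\subsection{Three-family problem}

In Example~\ref{ex:three}, suppose that the six means are equal. By
Theorem~\ref{thm:exact}, a guaranteed power of $0.8$ for each hypothesis
requires $\mu\geq z_{0.025/6}+z_{0.2}=3.48$ for every recycling procedure.
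Equal-weight Bonferroni testing attains this bound.

At $\mu=3.48$, the initial thresholds of Retest have type~II errors $0.163$,
$0.200$ and $0.269$. Before time $0.269$ no threshold exceeds $0.0105$, at
which the type~II error exceeds $0.12$. A delayed job starts no earlier than
$0.163$, so delaying never helps. The guaranteed powers of Retest are thus
$0.837$, $0.800$ and $0.731$, exactly those of its initial Bonferroni tests.

\section{An Extension to General Procedures}\label{sec:extension}

Recycling procedures release level only after a rejection. We now allow any
procedure that controls the FWER, with no assumption of monotonicity, symmetry
or stepwise form.

\subsection*{Setup}

Fix type~II error targets and label the hypotheses so that
$0<d_1\leq\cdots\leq d_n\leq1/2$. Let
\[
\tau_j=\min\{t:\beta_j(t)\leq d_j\}
\]
be the level that $H_j$ would need if it were tested alone. The relevant
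condition is
\begin{equation}\label{eq:general}
\tau_j\leq\alpha\quad\text{and}\quad
\sum_{k\leq j}\tau_k\,\beta_k(\alpha)\leq4\alpha d_j,
\qquad j=1,\ldots,n.
\end{equation}
This resembles \eqref{eq:area}, but the duration of a job is now its type~II
error at the \emph{unadjusted} level $\alpha$.

\subsection*{Procedure}

\begin{algorithm}[htbp]
\caption{One-pass gatekeeping with nominal gates}\label{alg:nominal}
\begin{flushleft}
\textbf{Initialization.} Fix thresholds $t_1,\ldots,t_n$, a nominal level
$\lambda\in(0,1)$ and a budget $A>0$.

\medskip
\textbf{Testing.} For $j=1,\ldots,n$, reject $H_j$ if
\[
p_j\leq t_j\qquad\text{and}\qquad\sum_{k<j}t_k\one\{p_k>\lambda\}\leq A.
\]
\end{flushleft}
\end{algorithm}

In Algorithm~\ref{alg:nominal}, a hypothesis with $t_k<p_k\leq\lambda$ is not
rejected, but it uses none of the budget. Charging only for $p$-values above
$\lambda$ is the idea of adaptive spending, which \citet{tian2021} justify
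under independence or local dependence. With $\lambda$ of the order of the
significance level, a counting argument like that of \citet{ruger1978} gives
control under arbitrary dependence.

\begin{proposition}\label{prop:nominal}
Algorithm~\ref{alg:nominal} controls the FWER at level
$(\sqrt A+\sqrt\lambda)^2+\max_jt_j$, and it satisfies
\[
\delta_j\leq\beta_j(t_j)+\frac1A\sum_{k<j}t_k\beta_k(\lambda).
\]
\end{proposition}

\begin{theorem}[Attainable guaranteed power]\label{thm:general}
Fix marginals as in Section~\ref{sec:notation} and targets
$0<d_1\leq\cdots\leq d_n\leq1/2$.
\begin{enumerate}
\item[(i)] If some nonrandomized procedure controls the FWER at level $\alpha$
under arbitrary dependence and has $\delta_j\leq d_j$ for all $j$, then
\eqref{eq:general} holds.
\item[(ii)] Suppose that \eqref{eq:general} holds, and let
$0<\varepsilon\leq1/2$. With $t_j=\tau_j$, $\lambda=\alpha$ and
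$A=4\alpha/\varepsilon$, Algorithm~\ref{alg:nominal} controls the FWER at level
$8\alpha/\varepsilon$ and has $\delta_j\leq(1+\varepsilon)d_j$ for all $j$.
\end{enumerate}
\end{theorem}

The design in part~(ii) is explicit. Hypotheses are ordered by their required
power, and each is tested at the level it would need alone.

For normal marginals, the constants can be absorbed into the sample size. Let
$N_{\rm all}$ be the infimum of the sample sizes at which some procedure
controls the FWER at level $\alpha$ and meets the targets $d_j$. Define
$N_{\rm gate}$ and $N_{\rm rec}$ in the same way for
Algorithm~\ref{alg:nominal} and for recycling procedures of level $\alpha$.

\begin{corollary}[Sample size]\label{cor:sample}
Assume normal marginals and targets $d_j\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $z_\alpha\geq1$, then for every $n$ and all effects $\theta_j$,
\[
1\leq\frac{N_{\rm gate}}{N_{\rm all}}
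\leq\left(1+\frac{1+\log(16z_\alpha)}{z_\alpha^2}\right)^2.
\]
The right-hand side tends to one as $\alpha\to0$.
\item[(ii)] Let $\theta_j=\theta$ and $d_j=d$ for all $j$, with $\alpha$ and
$d$ fixed. As $n\to\infty$, both $\theta\sqrt{N_{\rm all}}$ and
$\theta\sqrt{N_{\rm gate}}$ equal
\[
\sqrt{\log n}+\frac{z_\alpha+z_d}{2}+o(1),
\]
whereas $\theta\sqrt{N_{\rm rec}}=\sqrt{2\log n}+z_{\max(\alpha,d)}+o(1)$.
Hence $N_{\rm gate}/N_{\rm rec}\to1/2$.
\end{enumerate}
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

When only marginal planning assumptions are trusted, the design of a recycling
procedure reduces to scheduling, up to a factor of two in the level. For normal
marginals and a common power target, one of two classical procedures is exactly
optimal in the class. With many hypotheses, a substantial further gain is
available from changing what opens a gate, and it does not require feedback.

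These conclusions concern the least favorable joint distribution. They do not
conflict with gains from retesting under a particular dependence model, and a
guarantee restricted to multivariate normal statistics may be higher. The order
of testing is chosen for power, so a prescribed clinical hierarchy is an
additional constraint. The probability of rejecting all hypotheses in a set is
not covered by Corollary~\ref{cor:retest}.

Two constants remain undetermined. The best factor in
Corollary~\ref{cor:retest} lies between $4/3$ and $2$. The constants in
Theorem~\ref{thm:general} have not been optimized, and they do not establish an
advantage for nominal gates with few hypotheses at conventional levels.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

Throughout, $t(S)=\sum_{k\in S}t_k$.

\subsection{Proof of Theorem~\ref{thm:schedule}}

\begin{proof}
\textit{(i) The output is a schedule.}
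The times $u_r$ are nondecreasing. Indeed, a candidate at step $r$ with $h=r$
has value at least $u_r$. A candidate with $h<r$ was available at step $r-1$,
where the minimum was $u_r$.

A hypothesis $j\in I_r$ is removed at some step $r'\geq r$, and the pair
$(j,r)$ is a candidate at that step. Hence
\begin{equation}\label{eq:label}
u_{r+1}\leq c_j\leq u_r+\beta_j\bigl(a_j(I_r)\bigr),\qquad j\in I_r.
\end{equation}
Taking $r=1$ gives $c_j\leq1$. If $j\notin I_r$, then $c_j\leq u_r$.

To verify \eqref{eq:capacity}, note that no job is running at $u\geq u_{n+1}$.
Otherwise choose $r$ with $u_r\leq u<u_{r+1}$, and suppose that
$s_j\leq u<c_j$. Since $c_j>u_r$, we have $j\in I_r$. The index $h$ chosen for
$j$ satisfies $u_h=s_j<u_{r+1}$, so $h\leq r$. By \eqref{eq:table},
$t_j=a_j(I_h)\leq a_j(I_r)$. The thresholds of the running jobs therefore sum
to at most $\sum_{j\in I_r}a_j(I_r)\leq\alpha$.

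\medskip\noindent
\textit{(i) The distribution $Q^*$.}
Let $U$ be uniform on $(0,1)$, let $V_j$ be the fractional part of $c_j-U$,
and set
\[
p_j=\min\{t\geq0:\beta_j(t)\leq V_j\}.
\]
The minimum exists by right continuity, and $p_j>t$ if and only if
$V_j<\beta_j(t)$. Each $V_j$ is uniform, so $p_j$ has the required marginal.

If $U>u_{n+1}$, then $c_j\leq U$ for all $j$ and there is nothing to prove.
Suppose that $u_r<U<u_{r+1}$. For $j\in I_r$, \eqref{eq:label} gives
\[
V_j=c_j-U<c_j-u_r\leq\beta_j\bigl(a_j(I_r)\bigr),
\]
so $p_j>a_j(I_r)$. By \eqref{eq:block}, no member of $I_r$ is rejected. Every
$j\notin I_r$ has $c_j\leq u_r<U$. This proves the inclusion, except on the
null event $U\in\{u_1,\ldots,u_{n+1}\}$. It follows that
$Q^*(j\notin\R)\geq\Pr(U<c_j)=c_j$.

\medskip\noindent
\textit{(ii) Level.}
Durations are positive, so every $k\in P_j$ has $s_k<s_j$ and precedes $j$.
Algorithm~\ref{alg:gate} is therefore the forward-only procedure with
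thresholds
\[
a_j'(I)=t_j\one\{t(I\cap P_j)\leq\alpha\},
\]
which are nonincreasing in $I$. Fix $I$ and let
$O=\{j\in I:t(I\cap P_j)\leq\alpha\}$. If $O$ is nonempty, choose $j\in O$ with
the largest start time. Each $k\in O$ either belongs to $P_j$ or satisfies
$s_k\leq s_j<c_k$. The first group has total threshold at most $\alpha$ because
$j\in O$. So does the second, by \eqref{eq:capacity}. Thus
$\sum_{k\in I}a_k'(I)=t(O)\leq2\alpha$.

\medskip\noindent
\textit{(ii) Power.}
Let $X_j=\sum_{i\in P_j}t_i\one\{p_i>t_i\}$. Suppose that the gate for $H_j$ is
closed, and let $k$ be the first hypothesis with a closed gate. Every $i\in P_k$
has an open gate, so it is unrejected exactly when $p_i>t_i$. Hence
$X_k>\alpha$. Since $s_k\leq s_j$, we have $P_k\subseteq P_j$ and $X_j>\alpha$.

Under every $Q\in\Q$, \eqref{eq:area} gives $\E_QX_j\leq\alpha s_j$. By
Markov's inequality,
\[
Q(j\notin\R')\leq Q(X_j>\alpha)+Q(p_j>t_j)\leq s_j+\beta_j(t_j)=c_j.
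\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:retest}}

\begin{proof}
Obtain $\R'$ by applying Algorithms~\ref{alg:schedule} and~\ref{alg:gate} in
turn. We use the following property of submodular functions
\citep{lovasz1983}: among random sets $S$ with given probabilities
$x_j=\Pr(j\in S)$, the nested set $\{j:1-x_j\leq U\}$ minimizes $\E g(S)$.
Under any $Q\in\Q$, the set $\R'$ has $x_j\geq1-c_j$. Since $g$ is
nondecreasing,
\[
\E_Q\,g(\R')\geq\E\,g(\{j:c_j\leq U\})\geq\E_{Q^*}\,g(\R).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Put $m=\max(\alpha,d)$. If a recycling procedure meets the target, its schedule
has $c_j\leq d$ for all $j$. By \eqref{eq:area},
\[
\sum_jt_j\beta_j(t_j)\leq\alpha d.
\]
Moreover, $t_j\leq m$ and $\beta_j(t_j)\leq m$, which means that
$z_m\leq z_{t_j}\leq\mu_j-z_m$. The function $z\mapsto\Pb(z)\Pb(\mu_j-z)$ is
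log-concave, and it takes the value $m\Pb(\mu_j-z_m)$ at both ends of this
interval. Hence $t_j\beta_j(t_j)\geq m\Pb(\mu_j-z_m)$. Summing over $j$ and
using $\alpha d/m=\min(\alpha,d)$ gives \eqref{eq:exact}.

Conversely, assume \eqref{eq:exact}. If $d\geq\alpha$, the thresholds
$\Pb(\mu_j-z_d)$ sum to at most $\alpha$, and each has type~II error $d$. If
$d\leq\alpha$, the condition reads $\sum_j\beta_j(\alpha)\leq d$. With
probability at least $1-d$, every $p$-value is then at most $\alpha$ and the
fixed-sequence test rejects all hypotheses.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
\textit{(i)} Choose $M\geq2$ with $\alpha'-(M-1)\alpha/M<\alpha$, and let
$n=M+1$. Each $p$-value equals $1$ with probability $1/4$. Otherwise
$p_j=\alpha/M$ for $j\leq M$, and $p_n=\alpha$. A schedule of level $\alpha$
runs the first $M$ jobs on $[0,1/4)$ and the last on $[1/4,1/2)$.

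Suppose that a recycling procedure of level $\alpha'$ has $\delta_j\leq1/4$ for
$j\leq M$. All durations in its own schedule are at least $1/4$. By
Theorem~\ref{thm:schedule}(i), each of the first $M$ jobs must therefore use
$h=1$ and a threshold of at least $\alpha/M$. Thus $a_j(I)\geq\alpha/M$
whenever $j\in I$ and $j\leq M$. If $M-1$ of these $p$-values equal $1$, the
threshold of $H_n$ stays below $\alpha$ and $H_n$ is not rejected.

Let the set $\{j\leq M:p_j=1\}$ equal each subset of size $M-1$ with
probability $1/\{4(M-1)\}$, and be empty otherwise. Place $\{p_n=1\}$ inside
the event that this set is empty, which has probability at least $1/2$. The
marginals are correct, and $\delta_n\geq M/\{4(M-1)\}+1/4>1/2$.

\medskip\noindent
\textit{(ii)} For $j\leq3$, let $p_j$ equal $\alpha/3$, $\alpha$ and $1$ with
probabilities $0.85$, $0.05$ and $0.10$. Let $p_4$ equal $\alpha$ and $1$ with
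probabilities $0.9$ and $0.1$. Let $\R$ apply Holm's procedure to
$H_1,H_2,H_3$, and test $H_4$ at level $\alpha$ if all three are rejected. Then
$\delta_j(\R)\leq0.15$ for $j\leq3$. The hypothesis $H_4$ is rejected unless
some $p$-value equals $1$ or at least two of the first three equal $\alpha$.
The union bound and Markov's inequality give
$\delta_4(\R)\leq0.4+0.15/2=0.475$.

Consider a forward-only procedure of level $\alpha'<4\alpha/3$ with
$\delta_j\leq0.15$ for $j\leq3$. Durations in its schedule are at least $0.1$,
so a job with $h\geq2$ finishes no earlier than $0.2$. As in part~(i), it follows
that $a_j(I)\geq\alpha/3$ whenever $j\in I$ and $j\leq3$. Consequently, $H_4$
can be rejected only after all of $H_1,H_2,H_3$.

Relabel these three so that $H_3$ comes after $H_1$ and $H_2$. For $j=1,2$,
\[
a_j(I)=a_j(I\cup\{3\})\leq\alpha'-\alpha/3<\alpha.
\]
Thus $H_4$ is not rejected if $p_1\geq\alpha$, $p_2\geq\alpha$, $p_3=1$ or
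$p_4=1$. These events can be made disjoint, so $\delta_4\geq0.5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:domination}}

\begin{proof}
\textit{Upper bound.} We use a weighted form of the first-moment bound for
increasing subsequences \citep{hammersley1972}. Put $w_j(I)=a_j(I)/\alpha$. For
a given ordering, let $I_{\preceq j}$ consist of $j$ and the members of $I$
preceding it. The thresholds $a_j'(I)=a_j(I_{\preceq j})$ are forward-only,
nonincreasing in $I$, and at least $a_j(I)$. Applying \eqref{eq:block} to their
terminal set shows that they give a dominating procedure. Its level is
$\alpha\max_IS(I)$, where $S(I)=\sum_{j\in I}w_j(I_{\preceq j})$.

Define
\[
W=\sum_{J\subseteq[n]}4^{|J|}\prod_{j\in J}w_j(J_{\preceq j}).
\]
For fixed $J$, the products sum to at most one over the $|J|!$ orderings of
$J$. This follows by induction on $|J|$, on fixing the last element and using
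$\sum_{j\in J}w_j(J)\leq1$. For a uniformly random ordering, therefore,
\[
\E W\leq\sum_{r=0}^n\binom nr\frac{4^r}{r!}
\leq\sum_{r\geq0}\left\{\frac{(2\sqrt n)^r}{r!}\right\}^2\leq e^{4\sqrt n}.
\]
Fix an ordering with $W\leq e^{4\sqrt n}$. For any $I$, keep only the terms
with $J\subseteq I$ and use monotonicity. Since $1+4x\geq5^x$ on $[0,1]$,
\[
W\geq\prod_{j\in I}\{1+4w_j(I_{\preceq j})\}\geq5^{S(I)}.
\]
Hence $S(I)\leq4\sqrt n/\log5<2.5\sqrt n$.

\medskip\noindent
\textit{Lower bound.} Let $\R$ assign $\alpha/2$ to the smallest index in $I$
and $\alpha/2$ to the largest. Suppose that forward-only thresholds $a'$ of
level less than one give a dominating procedure. Every sequence of $n$ distinct
numbers has a monotone subsequence of length at least $\sqrt n$
\citep{erdos1935}. Let $T$ be such a subsequence of the testing order.

For $j\in T$, the preceding members of $T$ all lie on one side of $j$. Give
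them $p$-value $1$, and give all other hypotheses $p$-value $\alpha/2$. Then
$\R$ rejects $H_j$, by proceeding from the other side. The dominating procedure
must reject $H_j$ while those members remain unrejected. Therefore
$a_j'(T)=a_j'(T_{\preceq j})\geq\alpha/2$. Summing over $j\in T$ proves the
bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nominal}}

\begin{proof}
Let $T$ index the true nulls, and put $L=A+\sqrt{A\lambda}$. If $t(T)<L$, the
union bound gives FWER at most $L$. Otherwise, let $T_0$ be the shortest
initial segment of $T$ with $t(T_0)\geq L$. A rejection in $T_0$ has probability
at most $t(T_0)\leq L+\max_jt_j$. A rejection in $T\setminus T_0$ requires
\[
\sum_{k\in T_0}t_k\one\{p_k\leq\lambda\}\geq t(T_0)-A.
\]
By Markov's inequality, this event has probability at most
\[
\frac{\lambda\,t(T_0)}{t(T_0)-A}\leq\frac{\lambda L}{L-A}
=\lambda+\sqrt{A\lambda}.
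\]
Adding the two bounds gives the stated level. The bound on $\delta_j$ follows
from Markov's inequality for $\sum_{k<j}t_k\one\{p_k>\lambda\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first bound the thresholds that an arbitrary procedure can use in the
presence of nonsignificant $p$-values.

\begin{lemma}\label{lem:envelope}
Let $\R$ control the FWER at level $\alpha$. For $j\in B\subseteq[n]$, define
\[
\ell_j(B)=\sup\{q_j:\ q\in(0,1]^n,\ j\in\R(q),\
q_k>\alpha\text{ for all }k\in B\setminus\{j\}\},
\]
with $\sup\varnothing=0$. Then $\sum_{j\in B}\ell_j(B)\leq\alpha$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $T\subseteq B$ and points $q^{(j)}$, $j\in T$, with
$j\in\R(q^{(j)})$, with $q_k^{(j)}>\alpha$ for $k\in T\setminus\{j\}$, and with
$\sum_{j\in T}q_j^{(j)}>\alpha$. Choose $\gamma\in(\alpha,1]$ no larger than
this sum or any of these $q_k^{(j)}$, $k\neq j$. Choose
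$0\leq\pi_j\leq q_j^{(j)}$ with $\sum_{j\in T}\pi_j=\gamma$.

Let $p=q^{(j)}$ with probability $\pi_j$, and let $p=(1,\ldots,1)$ otherwise.
For $k\in T$ and $u<\gamma$,
\[
\Pr(p_k\leq u)=\pi_k\one\{q_k^{(k)}\leq u\}\leq u.
\]
For $\gamma\leq u<1$, we have $\Pr(p_k\leq u)\leq\gamma\leq u$. The $p$-values
indexed by $T$ are thus valid null $p$-values, but $\R$ meets $T$ with
probability at least $\gamma>\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textit{(i)} Write $b_j=\beta_j(\alpha)$. The lemma with $B=\{j\}$ shows that
$H_j$ is never rejected when $p_j>\alpha$. Hence $b_j\leq d_j$ and
$\tau_j\leq\alpha$.

Fix $i$ and put $u=2d_i\leq1$. Let $B$ be a random subset of $\{1,\ldots,i\}$
that contains each $k$ independently with probability $b_k/u$. For $j\leq i$,
put $L_j=\ell_j(B\cup\{j\})$. We claim that
\begin{equation}\label{eq:median}
\Pr(L_j\geq\tau_j)\geq1/2.
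\end{equation}
Suppose not. As $L_j$ takes finitely many values, there is $t\in[0,\tau_j)$ with
$\Pr(L_j\leq t)>1/2$. By the definition of $\tau_j$, $\beta_j(t)>d_j$.

We construct a member of $\Q$ on an atomless probability space. Take an event
$D$ of probability $u$, independent of $B$. For $k\leq i$ with $k\neq j$, the
event $D\cap\{k\in B\}$ has probability $b_k$. Draw $p_k$ from its conditional
distribution given $p_k>\alpha$ on this event, and given $p_k\leq\alpha$ on its
complement. The event $D'=D\cap\{L_j\leq t\}$ has probability greater than
$u/2\geq d_j$. Generate $p_j$ with its prescribed marginal, placing its largest
values on $D'$, so that
\[
\Pr(D'\cap\{p_j>t\})=\min\{\Pr(D'),\beta_j(t)\}>d_j.
\]
Generate the remaining $p$-values independently with their prescribed marginals.

On $D'\cap\{p_j>t\}$, we have $p_k>\alpha$ for all $k\in B\setminus\{j\}$ and
$p_j>\ell_j(B\cup\{j\})$. Thus $H_j$ is not rejected. This contradicts
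$\delta_j\leq d_j$ and proves \eqref{eq:median}.

The variable $L_j$ is independent of the event $\{j\in B\}$. By
Lemma~\ref{lem:envelope} and \eqref{eq:median},
\[
\alpha\geq\E\sum_{j\in B}\ell_j(B)=\sum_{j\leq i}\frac{b_j}{u}\,\E L_j
\geq\frac1{4d_i}\sum_{j\leq i}\tau_jb_j.
\]
This is \eqref{eq:general}.

\medskip\noindent
\textit{(ii)} Proposition~\ref{prop:nominal} and \eqref{eq:general} give
$\delta_j\leq d_j+4\alpha d_j/A=(1+\varepsilon)d_j$. For $\varepsilon\leq1/2$,
the FWER is at most
\begin{equation}\label{eq:eight}
\bigl(\sqrt{4\alpha/\varepsilon}+\sqrt\alpha\bigr)^2+\alpha
=\frac{\alpha}{\varepsilon}\bigl(4+4\sqrt\varepsilon+2\varepsilon\bigr)
\leq\frac{8\alpha}{\varepsilon},
\end{equation}
as required.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sample}}

\begin{proof}
\textit{(i)} The lower bound holds by definition. Suppose that some procedure
meets the targets at level $\alpha$ with means $\mu_j$. Then
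\eqref{eq:general} holds, and $\beta_j(\alpha)\leq1/2$ gives
$\mu_j\geq z_\alpha$. Put
\[
\varepsilon=\frac1{2z_\alpha},\qquad K=\frac8\varepsilon,\qquad
\eta=2\varepsilon+\frac{\log K}{z_\alpha}
=\frac{1+\log(16z_\alpha)}{z_\alpha}.
\]
Multiplying the sample size by $(1+\eta/z_\alpha)^2$ increases each mean by at
least $\eta$. Write $\beta_j'$ for the new curves, and keep $\beta_j$ and
$\tau_j$ for the original means.

Use Algorithm~\ref{alg:nominal} with $t_j=\tau_j/K$, $\lambda=\alpha/K$ and
$A=4\alpha/(K\varepsilon)$. The level in Proposition~\ref{prop:nominal} is
homogeneous of degree one in these parameters, so it is at most $\alpha$ by
\eqref{eq:eight}.

The normal hazard rate at $z\geq0$ is at least $\max(z,3/4)$. For
$0<t\leq\alpha$, it follows that $z_{t/K}\leq z_t+(\log K)/z_\alpha$, and hence
\[
\beta_j'(t/K)\leq\Pb(\mu_j-z_t+2\varepsilon).
\]
In particular, $\beta_j'(\lambda)\leq\beta_j(\alpha)$. Since
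$\varepsilon\leq1/2$, we also have
\[
\beta_j'(t_j)\leq\Pb(z_{d_j}+2\varepsilon)\leq d_je^{-3\varepsilon/2}
\leq(1-\varepsilon)d_j.
\]
Proposition~\ref{prop:nominal} and \eqref{eq:general} now give
$\delta_j\leq(1-\varepsilon)d_j+4\alpha d_j/(KA)=d_j$.

\medskip\noindent
\textit{(ii)} For fixed $c$, $x$ and $y$, and $\mu=\sqrt{\log n}+c$, the normal
tail expansion gives
\begin{equation}\label{eq:tail}
\log\{n\Pb(\mu-x)\Pb(\mu-y)\}=(x+y-2c)\sqrt{\log n}+O(\log\log n).
\end{equation}
Condition~\eqref{eq:general} requires
$n\Pb(\mu-z_d)\Pb(\mu-z_\alpha)\leq4\alpha d$. If $2c<z_\alpha+z_d$, this fails
for large $n$, both at $\mu$ and at all smaller means. This gives the lower
bound for $N_{\rm all}$.

If $2c>z_\alpha+z_d$, choose $\lambda<\alpha$ and $d'<d$ with
$2c>z_\lambda+z_{d'}$. Fix $A>0$ with $(\sqrt A+\sqrt\lambda)^2<\alpha$, and
give every hypothesis the threshold $t=\Pb(\mu-z_{d'})$. Then $t\to0$,
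$\beta_j(t)=d'$, and $nt\beta_j(\lambda)\to0$ by \eqref{eq:tail}. For large $n$,
Proposition~\ref{prop:nominal} gives FWER at most $\alpha$ and $\delta_j\leq d$.
This gives the matching upper bound for $N_{\rm gate}$.

Finally, Theorem~\ref{thm:exact} gives
$\theta\sqrt{N_{\rm rec}}=z_{\max(\alpha,d)}+z_{\min(\alpha,d)/n}$ for large
$n$, and the last quantile is $\sqrt{2\log n}+o(1)$.
\end{proof}

\end{document}
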